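\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\hfill$\square$\par\medskip}

\def\R{\mathbb{R}}
\def\tQ{\widetilde Q}
\def\tg{\tilde g}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Long motions of chaotic mechanisms\\ and the run-up of biased geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask what remains of actuator bias in a long motion. We consider least-effort rest-to-rest motions, in a given homotopy class, on a closed Riemannian manifold $(Q,g)$ with Anosov geodesic flow, with force priced by an arbitrary cometric $\tg$. We first show that steering becomes free in the limit. We then prove our main theorem, which reduces the cost, to leading order, to an explicit scalar variational problem along the geodesic. The scalar problem has a boundary term, because an optimal motion may begin by backing away from its target to take a run-up. All long optimal motions stay sublinearly close to geodesic segments exactly when the best and worst average leverage of the actuators differ by a factor of at most $4$. Whatever the cometric, the costs of long motions of equal length differ asymptotically by a factor less than $9$, and this constant is sharp. Finally, we determine when least effort is asymptotic to a squared distance and which cometrics have the same asymptotic costs, and we illustrate the results on the triple linkage.
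\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A fully actuated mechanical system carries two independent geometric structures. The kinetic metric $g$ on the configuration manifold $Q$ determines the covariant acceleration $a=\nabla_{\dot x}\dot x$ of a motion $x(t)$ and the force $F=g(a,\bullet)$ needed to produce it. The actuation cometric $\tg$ determines the effort
\begin{equation}\label{eq:effort}
\int_0^1 \tg(F,F)\,dt .
\end{equation}
Cabrera and Hatton~\cite{CH} derived the fourth-order equation for the minimizers of~\eqref{eq:effort} and identified the tensor that biases them away from the cubic splines and geodesics of $g$. We use their term \emph{biased geodesic} for a minimizer that starts and ends at rest.

The biasing tensor is a local object. In this paper, we ask what its accumulated effect is over a long motion. We take $Q$ closed and prescribe the homotopy class of the motion, so that its endpoints $p,q$ lie in the universal cover $\tQ$. Let $C(p,q)$ be the least effort, and put
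\begin{equation}
L=\dist_g(p,q),\qquad D(p,q)=\sqrt{C(p,q)/12}.
\end{equation}
The problem is to find the size of $D$ and the shape of the biased geodesics as $L\to\infty$.

\paragraph{Long motions under the dual metric.}
When $\tg=g^*$, the minimizers are Riemannian cubics (see~\cite{NHP,BCKS}). The rest-to-rest ones run along shortest geodesics with cubic timing, and $D=L$.

\paragraph{Long motions under a general cometric.}
We solve the problem for every cometric when the geodesic flow of $g$ is Anosov, as it is in negative curvature. Let $k$ be the metric dual to $\tg$. We call $k(T,T)$ the \emph{leverage} in the $g$-unit direction $T$, and we write $\lambda_-$ and $\lambda_+$ for the smallest and largest long-run averages of the leverage along geodesics. Theorem~\ref{thm:main} computes $D$, up to $o(L)$, from $\lambda_+$ and the leverage along the geodesic segment $[p,q]$.

If that leverage averages to a constant $m$, as it does along a closed geodesic or a typical ray, the result reads
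\begin{equation}\label{eq:rho}
\frac{D}{L}\longrightarrow\rho(m):=
\begin{cases}
m^{-1/2}, & m\ge\lambda_+/4,\\[2pt]
\lambda_+^{-1/2}\,(3-4m/\lambda_+), & m<\lambda_+/4 .
\end{cases}
\end{equation}
In the first case, biased geodesics stay within $o(L)$ of $[p,q]$. In the second case, they leave it by a definite fraction of $L$, which we compute (Theorem~\ref{thm:shape}). The optimal cost is then achieved by backing up along a geodesic of best leverage, accelerating there, passing $p$ and $q$ at speed, braking on another such geodesic, and returning to $q$. Since $\lambda_+^{-1/2}\le\rho(m)<3\lambda_+^{-1/2}$, poor actuation along the route can never raise the asymptotic cost by a factor of $9$.

\paragraph{Chaotic mechanisms.}
Anosov geodesic flows occur in linkages~\cite{HM}, and the triple linkage is our running example. A motivation in~\cite{CH} was to test the practice of planning along geodesics. For the systems considered here, that practice wastes a fixed fraction of the effort on typical long motions whenever $k$ is not conformal to $g$.

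\paragraph{Overview of the argument.}
Effort splits into a part that changes the kinetic energy and a part that steers. Hyperbolicity lets a fast motion absorb a sideways force through a tiny displacement of its path, so the steering part can be made negligible. Hyperbolicity also forces a motion of low effort to follow a geodesic until it almost stops. At large scale, we are left with motions on a tree that can reverse only at rest. An elementary inequality (Lemma~\ref{lem:tripod}) shows that reversals are useful only for a run-up at the start and a run-out at the end.

The idea that chaos makes steering cheap comes from the targeting method of~\cite{SOGY}. Choosing among hyperbolic orbits in order to gain energy is familiar from slowly forced Hamiltonian systems~\cite{GT}, and the numbers $\lambda_\pm$ are the subject of ergodic optimization~\cite{Jen}. Averaging in optimal control has been studied for one fast angle in~\cite{BP} and for two in~\cite{DCP}, where the fast dynamics is periodic or quasi-periodic. The equations of~\cite{CH} were extended to gravity and drag in~\cite{CCH}. We know of no earlier large-distance asymptotics for biased geodesics.

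\paragraph{Outline of the paper.}
Section~\ref{sec:setting} fixes the setting and records what we need about Anosov flows. Section~\ref{sec:scalar} studies the scalar problem. Section~\ref{sec:long} proves the main theorem, describes the optimal trajectories and their costs, and works out examples. Two Jacobi field estimates are proved in Appendix~\ref{app:jacobi}.

\paragraph{About the presentation.}
Uniform asymptotic statements are proved along arbitrary sequences with $L\to\infty$. We suppress the sequence index and pass to subsequences freely. Readers from control theory may take the facts (H1)--(H4) below as the working definition of a chaotic mechanism.

\section{Preliminaries on the geometric setting: leverage and hyperbolicity}\label{sec:setting}

In this section, we separate power from steering and describe what the leverage looks like at large scale. Throughout, $Q$ is closed and connected, $g$ and $\tg$ are smooth and positive definite, and the geodesic flow of $g$ is Anosov. All tensors are lifted to $\tQ$. Lengths, speeds and geodesics refer to $g$.

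\subsection{Effort, action and power}

Define the operator $K$ by $k=g(K\bullet,\bullet)$, and fix $\kappa$ with $\kappa^{-1}g\le k\le\kappa g$. The induced metric $h$ of~\cite{CH}, which satisfies $h(a,a)=\tg(F,F)$, is $h=g(K^{-1}\bullet,\bullet)$.

A \emph{motion} is an $H^2$ curve $x:[0,\tau]\to\tQ$. Its \emph{action} is its effort plus its duration,
\[
\mathcal A=\int_0^\tau\bigl(h(a,a)+1\bigr)\,dt .
\]
Let $\Phi(p,q)$ be the least action of a rest-to-rest motion from $p$ to $q$, with $\tau$ free. Effort scales as $\tau^{-3}$ under linear changes of time, so
\begin{equation}\label{eq:PhiD}
\Phi=\inf_{\tau>0}\,(C\tau^{-3}+\tau)=4(C/27)^{1/4},\qquad D=\tfrac{3}{32}\Phi^2 .
\end{equation}
Biased geodesics exist by the direct method. When run with the best duration, they have action $\Phi$ and effort $\Phi/4$.

Concatenating motions shows that $\Phi$ satisfies the triangle inequality, and moving along a geodesic gives $\Phi(p,q)=O(\sqrt{\dist(p,q)})$.

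\begin{remark}\label{rmk:launch}\textsc{(Starting and stopping)}
Any state of speed $u$ located within distance $1$ of $p$ can be reached from rest at $p$ with action $O(1+u)$. One moves to the point at distance $u^2/2$ behind that state on its geodesic, stops, and accelerates at unit rate. The same bound holds for stopping.
\end{remark}

Where $\dot x\neq0$, write $\dot x=vT$ with $|T|=1$, so that $\dot v=g(a,T)$. The vector $a_\perp=a-\dot v\,KT/k(T,T)$ satisfies $h(a_\perp,KT)=g(a_\perp,T)=0$. Hence
\begin{equation}\label{eq:split}
h(a,a)=\frac{\dot v^2}{k(T,T)}+h(a_\perp,a_\perp).
\end{equation}
We call the integral of the last term the \emph{steering effort}, and we call $\mathcal A$ minus the steering effort the \emph{power action} $\mathcal P$. (On the set where $\dot x=0$, we have $a=0$ almost everywhere.) The steering effort vanishes exactly when $F$ is proportional to $k(\dot x,\bullet)$.

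\begin{example}\label{ex:triple}\textsc{(Leverage of the triple linkage)}
In the limiting regime of Hunt and MacKay~\cite{HM}, the triple linkage has configuration space
\[
Q=\{\cos\theta_1+\cos\theta_2+\cos\theta_3=0\}\subset(\R/2\pi\mathbb Z)^3,\qquad g=\textstyle\sum_i d\theta_i^2,
\]
where the $\theta_i$ are the crank angles, and its geodesic flow is Anosov. Put a motor on each crank, and let a torque $\tau_i$ cost $\tau_i^2/c_i$. Taking the cheapest torques that produce $F=\sum\tau_i\,d\theta_i$ defines a cometric whose dual is $k=\sum c_i\,d\theta_i^2$. The leverage is thus a weighted sum of squared motor speeds. There is no steering effort when the torques are proportional to the quantities $c_i\dot\theta_i$.
\end{example}

\subsection{Anosov geodesic flows}

We use the following known facts.
\begin{itemize}
\item[(H1)] There are no conjugate points, so $p,q\in\tQ$ are joined by a unique geodesic segment $[p,q]$, which depends smoothly on them. Normal Jacobi fields split, with uniformly bounded projections, into stable and unstable ones. For these, $|J|+|J'|$ decays at a uniform exponential rate in forward and backward time respectively, and $|J'|=O(|J|)$. See~\cite{Kl,Eb}.
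\item[(H2)] $\tQ$ is Gromov hyperbolic~\cite{Rug}. That is, each geodesic triangle maps onto a tripod, isometrically on each side, with fibers of uniformly bounded diameter.
\item[(H3)] (Shadowing~\cite{FH}.) For every $\epsilon>0$ there is $\delta>0$ such that any curve in the unit tangent bundle that is $\delta$-close to an orbit on each interval of length at most $1$ is $\epsilon$-close to a single orbit, after a change of parameter whose difference from the identity is $\epsilon$-Lipschitz.
\item[(H4)] (Specification~\cite{Bow,FH}.) For every $\epsilon>0$, any finite list of orbit segments is followed in order, to within $\epsilon$, by a single orbit, with transition times bounded in terms of $\epsilon$.
\end{itemize}
For small $\epsilon$, the conclusions of (H3) and (H4) lift to $\tQ$, with the segments in (H4) moved by deck transformations.

\subsection{Limit profiles}

For a unit-speed geodesic segment $\gamma=[p,q]$, put
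\[
f_\gamma(s)=k(\gamma'(s),\gamma'(s)),\qquad \Lambda(p,q)=\int f_\gamma\,ds .
\]
The maximum of $\Lambda$ over segments of length $r$ is subadditive in $r$, and the minimum is superadditive. We can therefore define
\[
\lambda_+=\lim_{r\to\infty}\frac{\max\Lambda}{r},\qquad
\lambda_-=\lim_{r\to\infty}\frac{\min\Lambda}{r}.
\]

Let $L\to\infty$. A sequence of segments has \emph{limit profile} $f:[0,\ell]\to\R$ if their lengths divided by $L$ tend to $\ell$ and the functions $s\mapsto f_\gamma(Ls)$, extended by zero, converge weakly-$*$ to $f$. Equivalently, their primitives converge uniformly. Every sequence of segments of length $O(L)$ has a subsequence with a limit profile.

\begin{lemma}\label{lem:profiles}
\begin{itemize}
\item[(a)] Limit profiles take values in $[\lambda_-,\lambda_+]$. The constants $\lambda_\pm$ occur, with any length.
\item[(b)] Moving the endpoints by $o(L)$ does not change a limit profile.
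\item[(c)] For triangles of diameter $O(L)$, the limit profiles of the three sides are the restrictions of one function on a (possibly degenerate) tripod.
\item[(d)] Given finitely many sequences of segments with limit profiles, there is a sequence of segments whose limit profile is the concatenation. It can be chosen so that the piece corresponding to one prescribed sequence stays within $O(1)$ of that sequence.
\end{itemize}
\end{lemma}

\begin{pf}
For (a), apply the definition of $\lambda_\pm$ to subintervals. Segments that extremize $\Lambda$ have limit profiles of mean $\lambda_\pm$, and these profiles must then be constant.

Lemma~\ref{lem:lipschitz} in the Appendix says that moving $p$ and $q$ by at most $r$ changes $\Lambda(p,q)$ by $O(1+r)$. Segments whose corresponding points stay $o(L)$ apart therefore have the same limit profile. The required closeness comes from (H2) in (b) and (c), and from (H4) in (d). In (c), we also use that the leverage does not depend on orientation.
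\end{pf}

\section{The scalar problem of a motion with free steering}\label{sec:scalar}

In this section, we study the power action along a fixed path, allowing speed to be bought and disposed of at the endpoints for a fixed price.

\subsection{Speed profiles and endpoint charges}

Let $f:[0,\ell]\to[\kappa^{-1},\kappa]$ be measurable. A \emph{speed profile} is a function $v(s)\ge0$ with $w=v^{3/2}\in H^1$. Define
\begin{align}
E_f(v)&=\int_0^\ell\Bigl(\frac{v\,v'^2}{f}+\frac1v\Bigr)ds=\int_0^\ell\Bigl(\frac{4w'^2}{9f}+w^{-2/3}\Bigr)ds,\\
\Psi_\beta[f]&=\min_v\ \bigl\{E_f(v)+\beta v(0)+\beta v(\ell)\bigr\},\qquad 0<\beta\le\infty ,\label{eq:Psi}
\end{align}
where $\beta=\infty$ means that $v(0)=v(\ell)=0$. The minimum exists by the direct method in $w$.

If $E_f(v)$ is finite, then $v$ is absolutely continuous, by the Cauchy--Schwarz inequality. In the time variable $t=\int ds/v$, we then have $E_f(v)=\int(\ddot s^2/f+1)\,dt$, which is the power action. The value $\Psi_\beta[f]$ is nonincreasing in $f$, and it is multiplied by $\sqrt L$ when the interval is stretched by a factor $L$. In particular, $\Psi_\beta\le\Psi_\infty=O(\sqrt\ell)$.

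We will use the pointwise inequality
\begin{equation}\label{eq:calib}
\frac{v\,v'^2}{f}+\frac1v\ \ge\ 2\alpha v'+\frac{1-\alpha^2f}{v},\qquad\alpha\in\R,
\end{equation}
in which equality holds exactly when $vv'=\alpha f$.

\begin{lemma}\label{lem:norunup}
If $\beta^2f\ge4$, every minimizer in~\eqref{eq:Psi} vanishes at both endpoints. In particular, $\Psi_\infty=\Psi_{2\sqrt\kappa}$.
\end{lemma}

\begin{pf}
Suppose $v(0)>0$. Put $\alpha=\beta/2$ and $U(s)=(2\alpha\int_0^sf)^{1/2}$. Let $s_1$ be the first point where $U=v$, or $s_1=\ell$ if there is none. On $[0,s_1]$, we have $U\le v$ and $1-\alpha^2f\le0$. With all integrals taken over that interval,
\[
E_f(v)+\beta v(0)\ \ge\ \beta v(s_1)+\int\frac{1-\alpha^2f}{v}\ \ge\ \beta U(s_1)+\int\frac{1-\alpha^2f}{U}=E_f(U).
\]
Equality in the first step forces $v^2-U^2\equiv v(0)^2$, which makes the second step strict. Replacing $v$ by $U$ on $[0,s_1]$ does not raise the charge at $\ell$, so it lowers the total. The other endpoint is symmetric.
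\end{pf}

The next lemma follows the usual argument of one-dimensional homogenization.

\begin{lemma}\label{lem:cont}
If $\ell_j\to\ell$ and $f_j\to f$ weakly-$*$, then $\Psi_\beta[f_j]\to\Psi_\beta[f]$.
\end{lemma}

\begin{pf}
By Lemma~\ref{lem:norunup}, we may take $\beta$ finite. The case $\ell=0$ is clear, and otherwise scaling reduces us to $\ell_j=\ell=1$.

The minimizers $w_j$ are bounded in $H^1$, so a subsequence converges to some $w$, weakly and uniformly. With $\varphi=w'/f$, we have $w_j'^2/f_j\ge2\varphi w_j'-\varphi^2f_j$. This inequality and Fatou's lemma give $\liminf\Psi_\beta[f_j]\ge\Psi_\beta[f]$.

Conversely, by adding a small constant and smoothing, we can find a nearly optimal $w$ for $f$ that is positive and Lipschitz. Put
\begin{equation}\label{eq:recovery}
w_j(s)=w(0)+\int_0^s w'f_j/f .
\end{equation}
These functions are uniformly Lipschitz, they converge uniformly to $w$, and $\int w_j'^2/f_j=\int w'^2f_j/f^2\to\int w'^2/f$.
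\end{pf}

\subsection{The price of a run-up}

A motion on the line with displacement $\ell$, duration $\tau$ and end velocities $u_0,u_1$ satisfies
\begin{equation}\label{eq:hermite}
\int_0^\tau\ddot s^2\,dt\ \ge\ \frac{12}{\tau^3}\Bigl(\ell-\frac{u_0+u_1}{2}\,\tau\Bigr)^2+\frac{(u_1-u_0)^2}{\tau},
\end{equation}
with equality only for the cubic. Take leverage $1$ and minimize over $\tau$. A motion that leaves a point with velocity $u_1$ and returns to it with velocity $-u_2$ then has
\begin{equation}\label{eq:loop}
\text{action}\ \ge\ 4\sqrt{u_1^2-u_1u_2+u_2^2}.
\end{equation}
For $u_1=0$ and $u_2=u>0$, the unique optimal motion is $s=u\,t^2(\tau-t)/\tau^2$ with $\tau=2u$. We call it a \emph{run-up}, and its time reversal a \emph{run-out}. Its action is $4u$. After the start, it is at rest exactly once, at distance
\begin{equation}\label{eq:depth}
8u^2/27 .
\end{equation}
Thus $\beta=4$ is the price of speed when a runway of leverage $1$ is available.

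\begin{example}\label{ex:const}\textsc{(Constant leverage)}
Let $f\equiv m\le1$, $\ell=1$ and $\beta=4$. By~\eqref{eq:hermite}, it is best to take equal endpoint speeds $u$, and we must minimize
\[
\frac{12(1-u\tau)^2}{m\tau^3}+\tau+8u .
\]
If $m\ge1/4$, Lemma~\ref{lem:norunup} gives $u=0$, and so $\frac3{32}\Psi_4^2=m^{-1/2}$.

If $m<1/4$, minimizing over $u\in\R$ gives $1-u\tau=m\tau^2/3$ and the value $(1-4m/3)\tau+8/\tau$. Hence $\tau^2=24/(3-4m)$, $u>0$, and
\[
\tfrac3{32}\Psi_4^2=3-4m,\qquad \frac{8u^2}{27}=\frac{(1-4m)^2}{9(3-4m)} .
\]
In both cases $u\tau<1$, so the optimal cubic moves forward and defines the unique minimizer.
\end{example}

\subsection{Motions on a tripod}

Runways will be available at every point of a long geodesic, so speed could also be bought along the way. The next lemma shows that this never helps.

\begin{lemma}\label{lem:tripod}
Consider a tripod with center $o$ and tips $p,y,q$, carrying a leverage $f\le1$. Then
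\[
\Psi_4[f|_{pq}]\le\Psi_4[f|_{py}]+\Psi_4[f|_{yq}].
\]
Suppose that equality holds and that the arm $oy$ has length $r>0$. Then $o$ is $p$ or $q$, and some minimizer on $pq$ has a speed $u$ at that endpoint with $r=8u^2/27$.
\end{lemma}

\begin{pf}
Take minimizers on $py$ and on $yq$, with speeds $u_1$ and $u_2$ at $o$. By symmetry, assume $u_1\le u_2$. Write the right-hand side as $B_1+Z+B_2$. Here $B_1$ and $B_2$ are the contributions of the arms $po$ and $oq$, including the charges at $p$ and $q$. The term $Z$ collects both traversals of $oy$ and both charges at $y$.

Raise the leverage on $oy$ to $1$, and realize the two charges at $y$ by a run-out and a run-up. This gives a motion on the line, of action at most $Z$, that leaves $o$ with velocity $u_1$, is at rest at $y$ at some time, and returns to $o$ with velocity $-u_2$. Thus $Z$ is bounded below as in~\eqref{eq:loop}. Let $v$ be the first minimizer on the arm $po$, parameterized from $p$, and let $\ell_1$ be the length of that arm.

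\smallskip\noindent\emph{Case 1: $v\ge u_2$ at some point.}
From that point to $o$, replace $v$ by $\max(v,u_2)$, and continue with the second minimizer on $oq$. This profile on $pq$ costs at most $B_1+B_2$. The inequality follows, and it is strict if $r>0$, since then $Z>0$.

\smallskip\noindent\emph{Case 2: $v<u_2$ everywhere.}
Since $f\le1$ and $0<1-v/u_2\le1$, the arithmetic-geometric mean inequality gives
\begin{align*}
B_1-\frac{\ell_1}{u_2}&\ \ge\ 4v(0)+\int_0^{\ell_1}\Bigl(vv'^2+\frac{1-v/u_2}{v}\Bigr)ds\\
&\ \ge\ 4v(0)+\int_0^{\ell_1}2\Bigl(1-\frac v{u_2}\Bigr)v'\,ds\ \ge\ 2u_1-\frac{u_1^2}{u_2}.
\end{align*}
For $0\le z\le1$, we have $\sqrt{1-z+z^2}\ge1-z/2+z^2/4$, with equality only at $z=0$. Taking $z=u_1/u_2$ in~\eqref{eq:loop} gives
\[
Z\ \ge\ 4u_2-2u_1+\frac{u_1^2}{u_2}.
\]
Adding the two bounds yields $B_1+Z\ge4u_2+\ell_1/u_2$. The right-hand side is the cost of buying the speed $u_2$ at $p$ and coasting to $o$. Continuing with the second minimizer proves the inequality.

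If equality holds, then $u_1=0$, $B_1=\ell_1/u_2$ and $Z=4u_2$. Since $v<u_2$, the second relation forces $\ell_1=0$. The third says that the motion on the line constructed above is the run-up. That motion is at rest at distance $r>0$, so $r=8u_2^2/27$. Finally, the competitor just constructed is a minimizer on $pq$ with initial speed $u_2$.
\end{pf}

\section{Long torque-optimal trajectories: cost and shape}\label{sec:long}

In this section, we reduce the optimal control problem for $(Q,g,\tg)$ to the scalar problem. We then read off the shape of long biased geodesics and the information carried by their cost.

Multiplying $k$ by a constant leaves the biased geodesics unchanged and rescales all the statements below consistently. \emph{In the proofs, we therefore assume that $\lambda_+=1$.} We write $\Psi_\beta(p,q)=\Psi_\beta[f_{[p,q]}]$. By Lemma~\ref{lem:cont}, $\Psi_\beta(p,q)/\sqrt L\to\Psi_\beta[f]$ whenever the segments have limit profile $f$.

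\subsection{Comparing motions with broken geodesics}

We begin with the sense in which steering is free.

\begin{proposition}\label{prop:steer}
If the segments $[p,q]$ have limit profile $f$, then $\limsup\Phi(p,q)/\sqrt L\le\Psi_\infty[f]$.
\end{proposition}

\begin{pf}
The case of length $o(L)$ is clear, so by scaling we may assume $L=\dist(p,q)$. Fix $\epsilon>0$. Choose a positive Lipschitz $w$ whose speed profile has endpoint values below $\epsilon$ and $E_f\le\Psi_\infty[f]+\epsilon$. Apply~\eqref{eq:recovery} and rescale. This gives a speed profile $V$ on $\gamma=[p,q]$ with
\[
V\asymp\sqrt L,\qquad V'=O(L^{-1/2}),\qquad E_{f_\gamma}(V)\le(\Psi_\infty[f]+\epsilon+o(1))\sqrt L,
\]
where the implied constants may depend on $w$.

With $T=\gamma'$, the field
\[
z=\frac{V'}{V}\Bigl(\frac{KT}{f_\gamma}-T\Bigr)
\]
is normal to $\gamma$ and has size $O(1/L)$. Lemma~\ref{lem:bend} provides a curve $c(s)$, within $O(1/L)$ of $\gamma(s)$, with $c'=T+O(1/L)$ and $\nabla_sc'=z+O(L^{-2})$. Move along $c$ with $\dot s=V(s)$. The acceleration is
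\[
a=VV'c'+V^2\nabla_sc'=VV'\,\frac{KT}{f_\gamma}+O(1/L).
\]
Hence $h(a,a)=(VV')^2/f_\gamma+O(1/L)$. The duration is $O(\sqrt L)$, so the action is $E_{f_\gamma}(V)+o(1)$.

By Remark~\ref{rmk:launch}, connecting this motion to rest at $p$ and at $q$ adds $O(1+\epsilon\sqrt L)$, with a constant independent of $w$. Now let $\epsilon\to0$.
\end{pf}

In the other direction, every motion of moderate action is close to a broken geodesic with boundedly many stops.

\begin{proposition}\label{prop:legs}
Consider rest-to-rest motions from $p$ to $q$ with action $O(\sqrt L)$ and power action $\mathcal P$. For each $\epsilon>0$ and all large $L$, there are points $p=y_0,y_1,\dots,y_N=q$, with $N$ bounded independently of $L$, such that
\[
\sum_i\Psi_\infty(y_i,y_{i+1})\le\mathcal P+\epsilon\sqrt L .
\]
Each $y_i$ lies within distance $1$ of the motion, and the motion lies within $\epsilon L$ of $\bigcup_i[y_i,y_{i+1}]$.
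\end{proposition}

\begin{pf}
We have $h(a,a)+1\ge2\kappa^{-1/2}|\dot v|$. The speed and the duration are therefore $O(\sqrt L)$, and the length is $O(L)$.

Fix a large integer $M$. Consider the $M$ disjoint speed bands
\[
\eta\sqrt L<v<2\eta\sqrt L,\qquad \eta=2^{-i},\quad M<i\le2M .
\]
In one of them, the motion spends action $O(\sqrt L/M)$; fix that value of $\eta$. A \emph{leg} is a maximal time interval on which $v>\eta\sqrt L$ and during which $v$ reaches $2\eta\sqrt L$. Each leg crosses the band, which takes action at least $2\kappa^{-1/2}\eta\sqrt L$. The number $N_0$ of legs therefore satisfies
\begin{equation}\label{eq:count}
(N_0+1)\,\eta=O(1/M).
\end{equation}

Parameterize a leg by arclength. Since $|\nabla_sT|\le|a|/v^2$,
\[
\int|\nabla_sT|^2ds\le\int\frac{|a|^2}{v^3}\,dt=O(\eta^{-3}L^{-1})\longrightarrow0 .
\]
By Gronwall's inequality, its unit tangent is uniformly $o(1)$-close to a geodesic orbit on each unit interval. By (H3), it is $o(1)$-close to the tangent of one geodesic segment, after a change of parameter with bi-Lipschitz constant $1+o(1)$. Transfer the speed profile of the leg to this segment. Its endpoint speeds are $\eta\sqrt L$, so for the segment
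\[
\Psi_\infty=\Psi_{2\sqrt\kappa}\le(1+o(1))\,(\text{power action of the leg})+4\sqrt\kappa\,\eta\sqrt L .
\]
By~\eqref{eq:count}, these bounds sum to at most $\mathcal P+O(\sqrt L/M)+o(\sqrt L)$.

Let the intermediate $y_i$ be the endpoints of these segments, in order. In the $N_0+1$ gaps outside the legs, the speed is below $2\eta\sqrt L$, so the gaps have total length $O(\eta L)$. By the Cauchy--Schwarz inequality, their values of $\Psi_\infty$ sum to $O(\sqrt{(N_0+1)\eta L})=O(\sqrt{L/M})$. A large choice of $M$ gives all the assertions.
\end{pf}

\subsection{The asymptotic cost}

\begin{theorem}\label{thm:main}
Let $(Q,g)$ be closed with Anosov geodesic flow, and let $\tg$ be any cometric. Then, uniformly as $L=\dist(p,q)\to\infty$ in $\tQ$,
\begin{equation}\label{eq:main}
C(p,q)=\frac{27}{256}\left(\min_{v}\left\{\int_0^L\Bigl(\frac{v\,v'^2}{k(\gamma',\gamma')}+\frac1v\Bigr)ds+\frac{4\,(v(0)+v(L))}{\sqrt{\lambda_+}}\right\}\right)^{4}+o(L^2),
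\end{equation}
where $\gamma=[p,q]$ and $v$ ranges over speed profiles. Moreover, the fraction of its effort that a biased geodesic spends on steering tends to zero.
\end{theorem}

\begin{pf}
We may assume that the segments have a limit profile $f$ on $[0,1]$. By~\eqref{eq:PhiD}, we must show that $\Phi(p,q)/\sqrt L\to\Psi_4[f]$.

\smallskip\noindent\emph{Upper bound.}
Let $v$ be a minimizer for $\Psi_4[f]$, with endpoint speeds $u_0,u_1$, and put $r_i=8u_i^2/27$. By Lemma~\ref{lem:profiles}(a,d), there are segments $[p',q']$ with limit profile
\[
1\ \text{ on }[-r_0,0],\qquad f\ \text{ on }[0,1],\qquad 1\ \text{ on }[1,1+r_1],
\]
whose middle pieces stay within $O(1)$ of $[p,q]$. By Lemma~\ref{lem:profiles}(b), the segments $[p,p']$ and $[q',q]$ have constant limit profile $1$.

On the line, perform the run-up to speed $u_0$, follow $v$, and perform the run-out from speed $u_1$. The total action is $\Psi_4[f]$. By~\eqref{eq:depth}, this motion consists of three monotone rest-to-rest pieces, from $0$ to $-r_0$, then to $1+r_1$, then to $1$. Applying Proposition~\ref{prop:steer} to each piece gives
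\[
\Phi(p,q)\le\Phi(p,p')+\Phi(p',q')+\Phi(q',q)\le(\Psi_4[f]+o(1))\sqrt L .
\]

\smallskip\noindent\emph{Lower bound.}
Lemmas~\ref{lem:profiles}(a,c),~\ref{lem:cont} and~\ref{lem:tripod} show that, for triples of diameter $O(L)$,
\begin{equation}\label{eq:triangle}
\Psi_4(y,y'')\le\Psi_4(y,y')+\Psi_4(y',y'')+o(\sqrt L).
\end{equation}
Apply Proposition~\ref{prop:legs} to a biased geodesic run with its best duration. Using~\eqref{eq:triangle} a bounded number of times, together with $\Psi_4\le\Psi_\infty$, and then letting $\epsilon\to0$, we get
\[
\Psi_4(p,q)\le\mathcal P+o(\sqrt L)\le\Phi(p,q)+o(\sqrt L).
\]
This proves~\eqref{eq:main}. It also shows that the steering effort $\Phi-\mathcal P$ is $o(\sqrt L)$, whereas the total effort $\Phi/4$ is of order $\sqrt L$.
\end{pf}

\subsection{Description of long biased geodesics}

For a biased geodesic from $p$ to $q$, let $\Delta$ be its greatest distance from the segment $[p,q]$. Recall the function $\rho$ from~\eqref{eq:rho}.

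\begin{theorem}\label{thm:shape}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold as $L=\dist(p,q)\to\infty$.
\begin{itemize}
\item[(a)] If the segments have constant limit profile $m$, and $\mu=m/\lambda_+$, then
\[
\frac DL\to\rho(m),\qquad
\frac\Delta L\to
\begin{cases}
0,&\mu\ge1/4,\\[2pt]
\dfrac{(1-4\mu)^2}{9(3-4\mu)},&\mu<1/4.
\end{cases}
\]
\item[(b)] We have $\Delta=o(L)$ for all biased geodesics if and only if $\lambda_+\le4\lambda_-$.
\item[(c)] Over all pairs of endpoints, $\liminf D/L=\lambda_+^{-1/2}$ and $\limsup D/L=\rho(\lambda_-)$. In particular,
\[
\limsup\frac{C}{L^2}<9\,\liminf\frac{C}{L^2}.
\]
On every $(Q,g)$, the constant $9$ is the best one that is valid for all cometrics.
\end{itemize}
\end{theorem}

Part (a) applies to repeated circuits of a closed geodesic, with $m$ its mean leverage. By ergodicity, it also applies along almost every ray, with $m$ the Liouville mean of $k(T,T)$.

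\medskip
\begin{pf}
Suppose that the segments have limit profile $f$ and that $\Delta/L\to r$. We claim that $r=8u^2/27$ for an endpoint speed $u$ of some minimizer for $\Psi_4[f]$. Let the $y_i$ be the vertices from Proposition~\ref{prop:legs}.

Assume first that $r>0$. By (H2), the distance to $[p,q]$ along each side $[y_i,y_{i+1}]$ exceeds the larger of its two endpoint values by at most $O(1)$. Some vertex $y$ therefore has distance from $[p,q]$ between $\Delta-\epsilon L-O(1)$ and $\Delta+1$. Splitting the chain at $y$, and using~\eqref{eq:triangle} and Theorem~\ref{thm:main}, we find
\[
\Psi_4(p,y)+\Psi_4(y,q)\le\Psi_4(p,q)+\epsilon\sqrt L+o(\sqrt L).
\]
Let $\epsilon\to0$ along a diagonal sequence. The limit tripod of $p,y,q$ has third arm of length $r$, and it gives equality in Lemma~\ref{lem:tripod}. That lemma proves the claim.

Assume next that $r=0$, and fix $\epsilon$. All the vertices lie within $o(L)$ of $[p,q]$. By Lemma~\ref{lem:profiles}(b), the limit profiles of the sides are the restrictions of $f$ to finitely many intervals $I_i\subset[0,1]$, and these intervals cover $[0,1]$. Extend the minimizers for $\Psi_\infty[f|_{I_i}]$ by zero and take their pointwise maximum. This competitor gives
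\[
\Psi_\infty[f]\le\sum_i\Psi_\infty[f|_{I_i}]\le\Psi_4[f]+\epsilon .
\]
Since $\epsilon$ is arbitrary, $\Psi_4[f]$ has a minimizer with zero endpoint speeds, and the claim again holds.

Part (a) now follows from Theorem~\ref{thm:main} and Example~\ref{ex:const}. If $\lambda_-\ge1/4$, then every limit profile is at least $1/4$, and Lemma~\ref{lem:norunup} gives $u=0$. If $\lambda_-<1/4$, apply (a) to the constant profile $\lambda_-$. This proves (b).

The two limits in (c) follow from Lemma~\ref{lem:profiles}(a) and the monotonicity of $\Psi_4$. For sharpness, take $k=\varphi g$, where $\epsilon\le\varphi\le1$, $\varphi=1$ on a closed geodesic, and $\varphi=\epsilon$ outside a neighborhood of it of relative volume $\epsilon$. Then $\lambda_+=1$, while $\lambda_-$ is at most the Liouville mean, which is at most $2\epsilon$. Hence $\rho(\lambda_-)\to3$ as $\epsilon\to0$.
\end{pf}

\subsection{What the cost of long motions determines}

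It is remarked in~\cite{CH} that bias cannot be described by changing the metric. At large scale, we can say exactly when the cost can be described in that way, and which changes of cometric leave it unaffected.

\begin{theorem}\label{thm:rigid}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold.
\begin{itemize}
\item[(a)] There is a distance function $d'$ on $\tQ$ with $D/d'\to1$ as $L\to\infty$ if and only if $\lambda_-=\lambda_+$.
\item[(b)] Two cometrics, with dual metrics $k_1,k_2$, satisfy $D_1/D_2\to1$ as $L\to\infty$ if and only if they have the same mean leverage on every closed geodesic.
\end{itemize}
If $\dim Q=2$ or $g$ has negative curvature, these conditions are equivalent to
\[
k=\lambda_+g+\mathcal L_Xg\qquad\text{and}\qquad k_1-k_2=\mathcal L_Xg,
\]
respectively, for some smooth vector field $X$ on $Q$.
\end{theorem}

\begin{pf}
(a) If $\lambda_-=\lambda_+=1$, then $D/L\to1$. Suppose instead that $\lambda_-<1$. By Lemma~\ref{lem:profiles}, there are segments $[p,q]$ with limit profile $f$ equal to $\lambda_-$ on $[0,\epsilon]$ and to $1$ on $[\epsilon,1+\epsilon]$. Let $y$ be the junction point. By Theorem~\ref{thm:shape},
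\[
D(p,y)+D(y,q)\le(1+3\epsilon+o(1))L .
\]

Put $\psi=\sqrt{32/3}$. Let $v$ be a minimizer for $\Psi_4[f]$, let $u=v(\epsilon)$, and let $B$ be the contribution of $[0,\epsilon]$, including the charge at $0$. Inequality~\eqref{eq:calib} with $\alpha=\min(2,\lambda_-^{-1/2})>1$ gives $B\ge2\alpha u$. Comparison with leverage $1$ gives $B+4u\ge\psi\sqrt\epsilon$, so $B\ge\psi\sqrt\epsilon/3$. By Lemma~\ref{lem:norunup} with $\beta=2$, the remaining contribution is at least $\psi-2u$. Thus
\[
\Psi_4[f]\ \ge\ \psi+(1-1/\alpha)B\ \ge\ \psi\,(1+c\sqrt\epsilon),
\]
with $c>0$ independent of $\epsilon$. It follows that $D(p,q)\ge(1+2c\sqrt\epsilon-o(1))L$. For small $\epsilon$, any $d'$ asymptotic to $D$ violates the triangle inequality.

(b) If $D_1/D_2\to1$, then Theorem~\ref{thm:shape}(c) shows that the two values of $\lambda_+$ agree. Since $\rho$ is strictly decreasing, Theorem~\ref{thm:shape}(a) then identifies the means on closed geodesics. Conversely, suppose that these means agree. By Liv\v sic's theorem~\cite{FH}, the difference of the leverages is the derivative along the flow of a continuous function, so $\Lambda_1-\Lambda_2$ is bounded. The two cometrics then have the same $\lambda_+$ and the same limit profiles, and Theorem~\ref{thm:main} applies.

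For the last assertion, we use the following theorem. A smooth symmetric $2$-tensor integrates to zero over all closed geodesics exactly when it has the form $\mathcal L_Xg$. It is proved in~\cite{CS} for negative curvature and in~\cite{PSU} for Anosov surfaces. We apply it to $k-\lambda_+g$ and to $k_1-k_2$, noting that $\mathcal L_Xg$ has uniformly bounded integrals over geodesic segments.
\end{pf}

\subsection{Examples}

\begin{example}\textsc{(Planning along geodesics)}
A motion that runs forward along $[p,q]$ itself has $a=\dot v\,T$. Its action is $E_f$ with $f=1/h(T,T)$ in place of the leverage. By Lemma~\ref{lem:cont}, along almost every ray the best such motion costs $(12/m_0+o(1))L^2$, where $m_0$ is the Liouville mean of $1/h(T,T)$.

We have $1/h(T,T)\le k(T,T)$, with equality only at eigenvectors of $K$. So $m_0$ is smaller than the mean leverage $m$ unless $k$ is conformal to $g$. Comparing with~\eqref{eq:rho}, we see that geodesic planning is asymptotically optimal along typical rays exactly when $k$ is conformal to $g$ and $m\ge\lambda_+/4$.
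\end{example}

\begin{example}\textsc{(Long motions of the triple linkage)}
Return to Example~\ref{ex:triple}. By permutation symmetry, the Liouville mean of the leverage is $m=(c_1+c_2+c_3)/3$. Since $\lambda_+\le\max c_i<4m$, typical long motions take no run-up, and
\[
C(p,q)=\frac{36+o(1)}{c_1+c_2+c_3}\,L^2 .
\]

Now take $(c_1,c_2,c_3)=(c,1,1)$ with $c\ge1$. The curve $\{\theta_1=0\}$ is a closed geodesic, because it is fixed by a reflection, and so $\lambda_-=1$. We also have $\lambda_+=1+(c-1)\sigma$, where $\sigma\le1$ is the largest long-run average of $(d\theta_1/ds)^2$. The straight line $\theta_2=\pi-\theta_1$, $\theta_3=\pi/2$ lies in $Q$, which shows that $\sigma\ge1/2$. Run-ups therefore occur exactly when $c$ exceeds the critical value
\[
c_*=1+3/\sigma\in[4,7].
\]
For $c>c_*$, they occur for repeated circuits of $\{\theta_1=0\}$, a task in which the efficient motor would not need to move at all. Following the loop costs $12L^2$ for every $c$, whereas the optimal asymptotic cost is less than $216L^2/(c+1)$.
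\end{example}

\begin{example}\textsc{(The role of hyperbolicity)}
On a flat torus with constant $\tg$, we have $C(p,q)=12\,h(q-p,q-p)$. Steering takes a fixed positive share of the effort unless $q-p$ is an eigenvector of $K$, and the ratio between the costs in two directions can be arbitrarily large. Neither Theorem~\ref{thm:main} nor the bound $9$ survives.
\end{example}

\appendix
\section{Some Jacobi field estimates}\label{app:jacobi}

Both estimates are consequences of (H1). The first is standard in negative curvature (compare~\cite{PPS}).

\begin{lemma}\label{lem:lipschitz}
We have $|\Lambda(p,q)-\Lambda(p',q')|=O\bigl(1+\dist(p,p')+\dist(q,q')\bigr)$.
\end{lemma}

\begin{pf}
It suffices to treat displacements of size at most $1$. We may also assume that $\ell=\dist(p,q)$ is large, since otherwise both terms are bounded.

Move the endpoints at speed at most $1$, and let $J=J^{\rm st}+J^{\rm un}$ be the normal part of the resulting Jacobi field. By (H1), for some $b>0$,
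\[
|J^{\rm st}(0)|\le1+O(e^{-b\ell})\,|J^{\rm un}(\ell)|,\qquad
|J^{\rm un}(\ell)|\le1+O(e^{-b\ell})\,|J^{\rm st}(0)| .
\]
Both quantities are therefore bounded, and $|J(s)|+|J'(s)|=O(e^{-bs}+e^{-b(\ell-s)})$.

The integral $\Lambda=\int k(\dot\gamma,\dot\gamma)/|\dot\gamma|\,dt$ does not depend on the parameterization. The tangential part of the variation thus contributes only bounded endpoint terms to its derivative. The normal part contributes $O\bigl(\int(|J|+|J'|)\,ds\bigr)=O(1)$.
\end{pf}

\begin{lemma}\label{lem:bend}
Let $\gamma:[0,\ell]\to\tQ$ be a geodesic with unit tangent $T$, and let $z$ be a measurable normal field with $|z|\le\epsilon$, where $\epsilon$ is small. There is a $W^{2,\infty}$ curve $c$ such that, in Fermi coordinates along $\gamma$,
\[
c=\gamma+O(\epsilon),\qquad c'=T+O(\epsilon),\qquad\nabla_sc'=z+O(\epsilon^2),
\]
with constants independent of $\gamma$ and $\ell$.
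\end{lemma}

\begin{pf}
Let $J_\sigma=J^{\rm st}_\sigma+J^{\rm un}_\sigma$ be the Jacobi field with $J_\sigma(\sigma)=0$ and $J_\sigma'(\sigma)=z(\sigma)$. The normal field
\[
Y(s)=\int_0^sJ^{\rm st}_\sigma(s)\,d\sigma-\int_s^\ell J^{\rm un}_\sigma(s)\,d\sigma
\]
solves $Y''+R_g(Y,T)T=z$, and $|Y|+|Y'|=O(\epsilon)$ by (H1). Put $c(s)=\exp_{\gamma(s)}Y(s)$, which has Fermi coordinates $(s,Y(s))$. In these coordinates, all Christoffel symbols are $O(|Y|)$, and $\nabla_{\partial_s}\partial_s=R_g(Y,T)T+O(|Y|^2)$. These bounds are uniform because $Q$ is compact. Hence
\[
\nabla_sc'=Y''+R_g(Y,T)T+O\bigl(|Y|^2+|Y||Y'|\bigr)=z+O(\epsilon^2).
\]
\end{pf}

\end{document}
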